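# Decentralized Personalized Min-Max Problems: The Exact Communication Rate on Every Network and Optimal Sliding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study personalized federated saddle point problems in which smooth, strongly convex–strongly concave local objectives are coupled by a graph penalty. Borodich et al. bounded the communication complexity of this problem through the spectrum of the gossip matrix. Their lower bound concerns one worst-case graph, and for finite sums their methods do not reach the best communication and computation bounds together. We determine the exact optimal convergence factor per round for every graph, gossip matrix and penalty parameter, with arbitrary nonlinear coupling between the players. The resulting complexity is never of larger order than the spectral bound, and it can be smaller by a polynomial factor in the number of devices. One method attains it, up to an absolute constant, with $O((r+\sqrt r L/\mu)\log(1/\varepsilon))$ summand gradients per device, where $r$ is the local sample size and $L/\mu$ the condition number. Another attains it with the optimal number of proximal calls.

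## 1 Introduction

In federated learning, devices train models on their own data and cooperate over a network. A method therefore has two costs, communication rounds and local oracle calls, and one would like to minimize both at once.

**Personalized FL.** In the mixing formulation, each device keeps its own model and a penalty discourages disagreement. For minimization, lower bounds and optimal or nearly optimal methods were found by Hanzely et al. [2] with a server and by Sadiev et al. [3] on a graph.

**Saddle point problems.** Borodich et al. [1] introduced the min-max version. They proved a communication lower bound on a path and matched it, up to logarithms, with two sliding methods. They left open how to combine accelerated sliding with variance reduction.

Other work covers parts of this question. Lan and Ouyang [4] and Kovalev and Borodich [5] give deterministic sliding methods without extra logarithms. Huang, Wang and Zhang [6] combine acceleration with variance reduction, but do not separate the two costs. Kovalev et al. [7] treat finite sums under a consensus constraint, without personalization. None of these results identifies the complexity of a given network.

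### 1.1 Problem formulation

The problem of [1] on $M\ge2$ devices is

$$
\min_{X}\max_{Y}\ \sum_{m=1}^M f_m(x_m,y_m)+\frac\lambda2\|\sqrt W X\|^2-\frac\lambda2\|\sqrt W Y\|^2. \tag{1}
$$

The rows of $X,Y$ are the local variables, $W$ is a gossip matrix, and $\lambda>0$. Write

$$
\kappa=L/\mu,\qquad \nu=\lambda\lambda_{\max}(W)/\mu,\qquad \chi=\lambda_{\max}(W)/\lambda_{\min}^+(W),
$$

and let $\Delta$ be the diameter of the graph. The communication bound of [1] is

$$
\min\{\sqrt\nu,\ \kappa\sqrt\chi\}\log(1/\varepsilon). \tag{2}
$$

### 1.2 Summary of contributions

| Method | Rounds | Summand gradients per device |
|---|---|---|
| [1, Algorithm 1] | $\sqrt\nu$ | $(r\sqrt\nu+\sqrt r\kappa)\log\kappa$ |
| [1, Algorithm 2] | $\kappa\sqrt\chi\log\kappa$ | $r\kappa$ |
| [1, Algorithm 3] | $\nu$ | $r+\sqrt r(\kappa+\nu)$ |
| [5], restarted | $\sqrt\nu$ | $r\kappa$ |
| [6] | $r+\sqrt r\kappa+\sqrt\nu$ | $r+\sqrt r\kappa+\sqrt\nu$ |
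| **Algorithm 2 below** | $R_\star\le\min\{\sqrt{1+\nu},2\kappa\sqrt\chi,2\kappa\Delta\}$ | $r+\sqrt r\kappa$ |

*Table 1. Upper bounds for $\nu\ge1$, $\kappa\ge2$ and $L$-smooth summands. Absolute constants and the logarithm of the accuracy are omitted.*

- We define a number $R_\star$ from the graph and from $W,\lambda,\mu,L$. The optimal convergence factor per round is exactly $(R_\star-1)/(R_\star+1)$ (Theorems 1 and 2).
- We answer the finite-sum question of [1]. One method has both bounds in the last row of Table 1, for all $\lambda$ and without extra logarithmic factors (Theorem 3).
- We determine the number of proximal calls needed on every network. One method attains it together with the optimal number of rounds (Corollary 1 and Theorem 4).
- We estimate $R_\star$ (Theorem 5). It recovers (2) on the path and improves (2) by a factor of order $\sqrt M$ on the star. For large $\kappa$ and $\lambda$, it is governed by the mean distance between devices.

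Several of our tools have a history. Hard instances that reveal one direction at a time appear in [8, 9]. Describing an oracle by quadratic constraints follows [10], and methods have been designed by analytic interpolation in [11, 12]. Energy arguments for delayed communication appear in [13]. Our local stochastic step adapts [14, 7], and the averaging of inner iterates comes from sliding [4]. To these we add a choice of coordinates for each device and a duality that respects graph distances. The optimality conditions for the coordinates produce the hard instance.

## 2 Notation and Assumptions

Norms are Euclidean or Frobenius. Put $z_m=(x_m,y_m)$ and $B_m=(\nabla_xf_m,-\nabla_yf_m)$. Local vectors are stacked as rows, so the solution $z^*$ of (1) satisfies $B(z^*)+\lambda Wz^*=0$. An $\varepsilon$-solution satisfies $\mathbb E\|z-z^*\|^2\le\varepsilon$. All devices start from a common point, which we translate to $0$.

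**Assumption 1.** Each $B_m$ is $L$-Lipschitz. If $B_m=\frac1r\sum_jB_{m,j}$, then for some $\bar L\ge L$,
$$\frac1r\sum_j\|B_{m,j}(z)-B_{m,j}(z')\|^2\le\bar L^2\|z-z'\|^2 .$$

For $L$-smooth summands, as in [1], one can take $\bar L=L$.

**Assumption 2.** Each $B_m$ is $\mu$-strongly monotone, where $0<\mu<L$.

**Communication network.** The graph $\mathcal G$ is connected and undirected, with distances $d_{ij}$. The matrix $W$ is symmetric and positive semidefinite, its kernel is spanned by $\mathbf 1$, and $W_{ij}=0$ if $d_{ij}>1$.

**Local oracles.** The gradient oracle returns $B_m(z)$, and the summand oracle returns $B_{m,j}(z)$. The proximal oracle solves a local min-max subproblem. It takes a vector $c$ and real numbers $\alpha,\beta$ for which $\alpha I+\beta B_m$ is strongly monotone. It returns the solution $z$ of $\alpha z+\beta B_m(z)=c$, together with $B_m(z)$.

**Rotated coordinates.** Let $\ell=\sqrt{L^2-\mu^2}$, and define $\bar\vartheta\in(\pi/4,\pi/2)$ by $\cos2\bar\vartheta=-\mu/L$. Then $\tan\bar\vartheta=\ell/(L-\mu)$. For a pair of vectors $(z,g)$ and an angle $\vartheta\in[0,\bar\vartheta]$, set

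$$
h=(g-\mu z)/\ell,\qquad u=z\cos\vartheta-h\sin\vartheta,\qquad v=z\sin\vartheta+h\cos\vartheta, \tag{3}
$$
$$
\psi_\vartheta(z,g)=2\langle u,v\rangle=2\langle z,h\rangle\cos2\vartheta+(\|z\|^2-\|h\|^2)\sin2\vartheta .
$$

Direct calculation gives

$$
\psi_0=\frac{2(\langle g,z\rangle-\mu\|z\|^2)}{\ell},\quad
\psi_{\bar\vartheta}=\frac{L^2\|z\|^2-\|g\|^2}{L\ell},\quad
\psi_\vartheta=\frac{\psi_0\sin2(\bar\vartheta-\vartheta)+\psi_{\bar\vartheta}\sin2\vartheta}{\sin2\bar\vartheta}. \tag{4}
$$

Thus $B_m$ is $L$-Lipschitz and $\mu$-strongly monotone exactly when every $\psi_\vartheta$ is nonnegative on the increments $(z-z',B_m(z)-B_m(z'))$.

Now give each device its own angle, so that $\vartheta\in\Theta=[0,\bar\vartheta]^M$. Let $\mathsf c,\mathsf s,\mathsf t$ be the diagonal matrices of cosines, sines and tangents, and let $A=(\mu I+\lambda W)/\ell$. The equation $g+\lambda Wz=0$ is equivalent to $v=-A_\vartheta u$, where

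$$
A_\vartheta=(\mathsf cA-\mathsf s)(\mathsf c+\mathsf sA)^{-1}=\mathsf c^{-1}(A^{-1}+\mathsf t)^{-1}\mathsf c^{-1}-\mathsf t. \tag{5}
$$

**Definition 1.** Let $R>1$. An *$R$-lifting* of a symmetric $M\times M$ matrix $Z$ is a pair of real matrices $(N,P)$, with $N$ symmetric of any finite size, such that
$$
Z=P^\top N^{-1}P,\qquad R^{-1}I\preceq N\preceq RI,\qquad (P^\top N^kP)_{ij}=0\ \text{ for }0\le k<d_{ij}.
$$
Let $\mathcal C_R$ be the set of matrices with an $R$-lifting, and put
$$
R_\star=\min\{R:\ A_\vartheta\in\mathcal C_R\text{ for some }\vartheta\in\Theta\},\qquad q_\star=\frac{R_\star-1}{R_\star+1}.
$$
The symbols $\mathcal C^\circ_R,R_\circ,q_\circ$ denote the same objects for the complete graph, with the same $W$.

Lemma 3 shows that the minimum exists. Any $N\succ0$ with condition number at most $R^2$ can be rescaled, along with $P$, to fit the definition.

## 3 Lower bounds

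We use the algorithm class of [1].

**Assumption 3.** Each device has a linear space as its memory, initially $\{0\}$. In a local step, devices call oracles at points of their memories and add the answers. In a communication round, each device adds the memories of its neighbors. Each device outputs a point of its memory. All choices may be random.

### 3.1 Lower complexity bounds on the communications

**Theorem 1.** *Fix any $\mathcal G,W,\lambda,\mu,L$ and an integer $T\ge0$. There is a finite-dimensional quadratic problem (1), satisfying Assumptions 1 and 2 and with $z^*\ne0$, on which every algorithm satisfying Assumption 3 with at most $T$ rounds outputs a point $\hat z$ with*
$$\|\hat z-z^*\|^2\ge\tfrac12\,q_\star^{2T+2}\|z^*\|^2 .$$
*The number of local steps is unrestricted.*

An $\varepsilon$-solution therefore requires at least $\frac{R_\star-1}{4}\log\frac{\|z^*\|^2}{2\varepsilon}-1$ rounds in the worst case. The construction in [1, Appendix A] penalizes only $Y$. Ours is an instance of (1) itself.

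### 3.2 Lower complexity bounds on the local oracle calls

On the complete graph, one round can reproduce any sequence of consecutive rounds. Theorem 1 for that graph therefore gives the following.

**Corollary 1.** *On every network, an algorithm with $k$ local steps and unlimited communication has worst-case squared error at least $\frac12q_\circ^{2k+2}\|z^*\|^2$, even with the proximal oracle.*

For the other two oracles, the benchmarks in [1] are the single-machine lower bounds. They are $\kappa\log(1/\varepsilon)$ gradients [15] and, under mean-square smoothness with $\bar L=L$, $(r+\sqrt r\kappa)\log(1/\varepsilon)$ summand gradients [16].

## 4 Optimal Algorithms

All three methods communicate in the same way. Given an $R$-lifting of a matrix $Z\succ0$, put

$$
q=\frac{R-1}{R+1},\qquad \Xi=\frac{(1+q^2)I-(1-q^2)N}{2q},\qquad Q_k=P^\top\mathsf T_k(\Xi)P,
$$

where $\mathsf T_k$ is the Chebyshev polynomial. The spectrum of $\Xi$ lies in $[-1,1]$, the matrix $Q_0$ is positive diagonal, and $(Q_k)_{ij}=0$ for $k<d_{ij}$. The devices enforce

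$$
v^n+Q_0u^n+\zeta^n=0,\qquad \zeta^n=2\sum_{k=1}^nq^kQ_ku^{n-k}. \tag{6}
$$

If vectors are relayed by one edge per round, device $m$ knows $\zeta_m^n$ after $n$ rounds.

### 4.1 A method with the exact rate

> **Algorithm 1.** Choose $\vartheta$ and an $R_\star$-lifting of $A_\vartheta$. For $n=0,1,\dots$, each device $m$ does the following.
> 1. **Local update.** With one proximal call, find $z_m^n$ such that the coordinates (3) of $(z_m^n,B_m(z_m^n))$ satisfy row $m$ of (6).
> 2. **Communicate.** Send $u_m^n$ and relay the vectors received earlier.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\|z^T-z^*\|\le Cq_\star^T\|z^*\|$ after $T$ rounds. The constant $C$ depends only on $\mathcal G,W,\lambda,\mu,L$.*

By Theorem 1, the factor $q_\star$ cannot be improved on any network.

### 4.2 Sliding with variance reduction

To run communication and computation at different speeds, we use a time variable $t$. Rounds take place at positive integer times. Local step $k$ occupies $[k\tau,(k+1)\tau)$, where $\tau$ is a power of two, possibly below $1$. The horizon $T$ is a multiple of $\max\{1,\tau\}$. All time averages use the weight $e^{t/R}$. The devices enforce

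$$
v(t)+Q_0u(t)+\zeta^n=0\qquad(n\le t<n+1), \tag{7}
$$

where $\zeta^n$ is computed by (6) from the averages $u^j$ of $u(t)$ over $[j,j+1)$. All signals below are constant on cells of length $\min\{1,\tau\}$, so the methods are finite procedures.

Set
$$
p=\min\Big\{1,\max\Big\{\frac1\kappa,\frac{\bar L}{L\sqrt r}\Big\}\Big\},\qquad b=\Big\lceil\frac{4\bar L^2}{pL^2}\Big\rceil .
$$
Define $\mathrm{Est}(z,w)=B_m(w)+\frac1b\sum_j(B_{m,j}(z)-B_{m,j}(w))$, summing over $b$ fresh independent uniform indices. If $b\ge r$, use $\mathrm{Est}(z,w)=B_m(z)$ instead.

> **Algorithm 2.** Use (3) and (5) with the constants $(\mu',L')=(\mu/2,60L)$. Choose $\vartheta$ and an $R$-lifting of $A_\vartheta$. Let $\tau$ be the largest power of two not exceeding $R/(20\kappa)$. Each device sets $a^0=w^0=0$ and performs these steps for $k=0,1,\dots$
> 1. Compute $\hat G^k=\mathrm{Est}(a^k,w^k)$.
> 2. During local step $k$, determine $(z(t),g(t))$ from its row of (7) and
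> $$g(t)=\hat G^k+4L(z(t)-a^k)+pL(z(t)-w^k).$$
> 3. Let $z^k$ be the average of $z(t)$ over the step. Compute $G^k=\mathrm{Est}(z^k,w^k)$.
> 4. Set $a^{k+1}=z^k+(\hat G^k-G^k)/(4L)$.
> 5. Set $w^{k+1}=z^k$ with probability $p$, and $w^{k+1}=w^k$ otherwise.
>
> The output $\hat z$ is the average of $z(t)$ over $[0,T)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and put $\mathcal D=\|z^*\|^2+\|B(z^*)\|^2/L^2$. Algorithm 2 satisfies*
$$\mathbb E\|\hat z-z^*\|^2\le\frac{142\,\kappa\mathcal D}{e^{T/R}-1}.$$
*With $\mathcal L=\log(2+\kappa\mathcal D/\varepsilon)$, it finds an $\varepsilon$-solution using*
$$O(R\mathcal L)\ \text{ rounds}\qquad\text{and}\qquad O\big((r+\sqrt r\bar L/\mu)\mathcal L\big)\ \text{ expected summand calls per device}.$$
*Either of the following choices is possible.*

*(a) If $L\ge2\mu$, one can take $R\le600R_\star$.*

*(b) One can take $R\le\min\{\sqrt{1+2\nu},240\kappa\sqrt\chi\}$, with each round consisting of a single multiplication by $W$.*

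Choice (b) uses ordinary gossip and reaches both lower bounds in the stochastic row of [1, Table 1]. For $r=1$ and $\bar L=L$, the method is deterministic and uses $O(\kappa\mathcal L)$ gradients.

### 4.3 Sliding with proximal calls

Let $L\ge2\mu$. Lemma 5 provides $\vartheta$ with $A_\vartheta\in\mathcal C_{10R_\star}\cap\mathcal C^\circ_{10R_\circ}$. Let $D$ be the diagonal matrix $P^\top P$ of the second lifting, and put
$$
Z=D^{-1/2}A_\vartheta D^{-1/2},\qquad\gamma=\frac1{40R_\circ},\qquad Z'=(Z-\gamma I)(I-\gamma Z)^{-1}.
$$
Given $a$, one proximal call per device finds the pair $(z,B(z))$ whose coordinates satisfy $D^{1/2}u+D^{-1/2}v=a$. Define $\mathcal N(a)=D^{1/2}u-D^{-1/2}v$. The next method is a sliding form of Peaceman–Rachford splitting.

> **Algorithm 3.** Choose an $R$-lifting of $Z'$ with $R=20R_\star$. Let $\tau$ be the largest power of two not exceeding $\gamma R$, and set $b^0=0$. For $k=0,1,\dots$
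> 1. During local step $k$, determine $a(t)$ by imposing (7) on
> $$u'(t)=\tfrac12\big((1+\gamma)a(t)+(1-\gamma)b^k\big),\qquad v'(t)=\tfrac12\big((1+\gamma)a(t)-(1-\gamma)b^k\big).$$
> 2. Let $a^k$ be the average of $a(t)$ over the step. Set $b^{k+1}=\mathcal N(a^k)$.
>
> The output is the point $z$ found by the last proximal call.

**Theorem 4.** *Let Assumptions 1 and 2 hold with $L\ge2\mu$. Algorithm 3 finds an $\varepsilon$-solution in $O(R_\star\mathcal L')$ rounds and $O(R_\circ\mathcal L')$ proximal calls per device. Here $\mathcal L'=\log(2+C\|z^*\|^2/\varepsilon)$, and $C$ depends only on $\mathcal G,W,\lambda,\mu,L$.*

When $R_\circ\ge2$, both counts match Section 3 up to absolute constants as $\varepsilon\to0$.

## 5 Estimates and Examples

Call $\phi\in\mathbb Z^M$ *Lipschitz* if $|\phi_i-\phi_j|\le d_{ij}$ for all $i,j$. Let $s_{\mathcal G}$ be the largest value of $\frac1M\sum_i|\phi_i|$ over Lipschitz $\phi$ with median $0$. Put
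$$\bar d=M^{-2}\sum_{i,j}d_{ij},\qquad w_\infty=\min\{\|Wx\|_\infty:\ x\perp\mathbf 1,\ \|x\|_\infty=1\}.$$

**Theorem 5.** *The following hold with an absolute constant $c>0$.*

*(a) $R_\circ\le R_\star\le\min\{\sqrt{1+\nu},\,2\kappa\sqrt\chi,\,\Delta R_\circ\}$ and $R_\circ\le2\kappa$.*

*(b) If $L\ge2\mu$ and $5\lambda w_\infty\ge\mu$, then $R_\star\ge c\,s_{\mathcal G}\min\{\kappa,\sqrt{\lambda w_\infty/\mu}\}$.*

*(c) If $\kappa$ is large enough in terms of $\mathcal G$, and $\lambda/\mu$ is large enough in terms of $\mathcal G,W,\kappa$, then*
$$c\,\kappa\bar d/\log M\le R_\star\le1+16\kappa\bar d .$$

In the examples, $W$ is the graph Laplacian.

**Path.** Here $s_{\mathcal G}\ge M/5$, $\sqrt\chi\le M$ and $\lambda_{\max}(W)\le4$. The differences $x_i-x_{i+1}$ are partial sums of $Wx$, which gives $w_\infty\ge2/M^2\ge\lambda_{\min}^+(W)/5$. Under the hypotheses $L\ge2\mu$ and $\lambda\lambda_{\min}^+(W)\ge\mu$ of [1, Theorem 1], parts (a) and (b) show that $R_\star$ has order $\min\{\sqrt\nu,\kappa\sqrt\chi\}$.

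**Star.** Let $M\ge3$ and $\lambda\ge\mu$. The coefficient in (2) is $\sqrt M\min\{\sqrt{\lambda/\mu},\kappa\}$. The degree matrix $D$ satisfies $W\preceq2D$ and $I\preceq D\preceq3I+2W$. Hence $N=D^{-1/2}AD^{-1/2}$ has condition number at most $9\lambda/\mu$, and $(N,D^{-1/2})$ lifts $A^{-1}$. Lemma 2(ii) and part (a) give
$$R_\star\le\min\{3\sqrt{\lambda/\mu},\,4\kappa\}.$$

**Clique with a tail.** Attach a path of $n$ vertices to a clique of $n^2$ vertices. Then $\Delta\ge n$ and $\sqrt\chi\ge n$, but $\bar d=O(1)$. In the regime of (c), $R_\star=O(\kappa)$. This improves both the spectral and the diameter bounds by a factor of order at least $\sqrt M$.

## 6 Conclusions and Future work

The number $R_\star$ determines the communication rate of (1) on every network. That rate is compatible, up to a constant, with variance reduction and with the optimal number of proximal calls.

Some limits remain. As in [1], the lower bounds concern span algorithms in unrestricted dimension. The optimal lifting uses knowledge of the network and may relay many vectors per round, so its cost under bounded message size is open. The summand count matches the single-machine benchmark, and we do not claim that it is necessary on each network. The absolute constants have not been optimized.

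## Appendix A. Lower bounds

### A.1 Notation and properties of liftings

Throughout, $q=(R-1)/(R+1)$. For $\xi\in[-1,1]$, let
$$\mathsf k(\omega,\xi)=\frac{1-\omega^2}{1-2\xi\omega+\omega^2}=1+2\sum_{j\ge1}\mathsf T_j(\xi)\omega^j .$$
If $\xi=\cos\varphi$, this is the mean of the two functions $(1+e^{\pm i\varphi}\omega)/(1-e^{\pm i\varphi}\omega)$. It has positive real part in the open unit disc, and its only poles are simple ones at $e^{\pm i\varphi}$. It changes sign under $\omega\mapsto1/\omega$, and $\mathsf k(q,\xi)\in[1/R,R]$.

A *kernel* is a symmetric matrix $\Gamma(\omega)$ whose $(i,j)$ entry is a real polynomial of degree at most $d_{ij}$ in $(\omega+1/\omega)/2$. Its diagonal is constant. Let $\mathcal P$ be the compact convex set of kernels with trace $1$ that are positive semidefinite on the unit circle.

**Lemma 1.** *For a symmetric matrix $Z$, the following are equivalent.*

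*(a) $Z\in\mathcal C_R$.*

*(b) $Z=F(q)$, where $F$ is analytic in the open disc, has real symmetric Taylor coefficients, and satisfies $\operatorname{Re}F\succeq0$ and $F_{ij}=O(\omega^{d_{ij}})$ at $0$.*

*(c) $\langle Z,\Gamma(q)\rangle\ge0$ for all $\Gamma\in\mathcal P$.*

*In that case one can take a finite sum $F=\sum_l\mathsf k(\omega,\xi_l)p_lp_l^\top$, with $\xi_l=\operatorname{Re}\omega_l$ and $|\omega_l|=1$, such that every kernel satisfies*
$$\langle Z,\Gamma(q)\rangle=\sum_l\mathsf k(q,\xi_l)\,p_l^\top\Gamma(\omega_l)p_l. \tag{8}$$

*Proof.* For (a)⇒(b), take $F=P^\top\mathsf k(\omega,\Xi)P=Q_0+2\sum_{j\ge1}Q_j\omega^j$. Note that $\mathsf k(q,\Xi)=N^{-1}$.

For (b)⇒(c), let $0<\rho<1$. The function $\operatorname{tr}(F(\rho\omega)\Gamma(\omega))$ has no pole at $0$, so it is analytic on the closed disc. Its real part is nonnegative on the circle, and hence at $q$. Let $\rho\to1$.

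For (c)⇒(a), consider the functionals $\Gamma\mapsto x^\top\Gamma(\omega)x$ with $x\in\mathbb R^M$ and $\|x\|=|\omega|=1$. They form a compact set, and each equals $1$ at $\Gamma=I$. Their conic hull is therefore closed. By (c) and separation, there is a finite representation
$$\langle Z,\Gamma(q)\rangle=\sum_lx_l^\top\Gamma(\omega_l)x_l$$
valid for all kernels. Let $P$ have rows $p_l^\top=x_l^\top/\sqrt{\mathsf k(q,\xi_l)}$, and let $N=\operatorname{diag}(1/\mathsf k(q,\xi_l))$. This gives (8). Constant kernels give $Z=P^\top N^{-1}P$.

Finally, $1/\mathsf k(q,\xi)$ is affine in $\xi$ and vanishes at $\xi=(q+1/q)/2$. For $k<d_{ij}$, put its $(k+1)$st power in entries $(i,j)$ and $(j,i)$ of an otherwise zero kernel. Then (8) gives $(P^\top N^kP)_{ij}=0$. ∎

**Lemma 2.** *Let $Z\in\mathcal C_R$ and let $D\succeq0$ be diagonal.*

*(i) $Z+D$ and $DZD$ belong to $\mathcal C_R$.*

*(ii) If $Z\succ0$, then $Z^{-1}\in\mathcal C_R$.*

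*(iii) If $Z\succ0$, $0<s<1$ and $D\preceq(1-s)Z$, then $Z-D\in\mathcal C_{R/\sqrt s}$.*

*Proof.* (i) Replace $F$ by $F+D$ or $DFD$.

(ii) The matrix $P$ has full column rank, so $F=P^\top\mathsf k(\omega,\Xi)P$ has positive definite real part. Hence $F^{-1}$ is analytic and has positive definite real part. Its Neumann series around the diagonal matrix $F(0)$, with the triangle inequality for $d$, gives $(F^{-1})_{ij}=O(\omega^{d_{ij}})$.

(iii) Take a lifting $(N,P)$ of $Z^{-1}$ and put $N'=N-PDP^\top$. Since $\|D^{1/2}P^\top N^{-1}PD^{1/2}\|_2\le1-s$, we have $sN\preceq N'\preceq N$. The identity $N'N^{-1}P=P(I-DZ^{-1})$ gives $P^\top N'^{-1}P=(Z-D)^{-1}$.

Each $P^\top N'^kP$ is a signed sum of products of $D$ and matrices $P^\top N^{k_l}P$ with $\sum k_l\le k$. Its $(i,j)$ entry therefore vanishes for $k<d_{ij}$. Apply (ii). ∎

**Lemma 3.** *The minimum $R_\star>1$ exists, and any $A_\vartheta\in\mathcal C_R$ is positive definite. At $R=R_\star$ there are $\vartheta\in\Theta$ and $\Gamma\in\mathcal P$ with $A_\vartheta\in\mathcal C_R$, $\langle A_\vartheta,\Gamma(q)\rangle=0$, and*
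$$(\vartheta'-\vartheta_m)\big(\Gamma(q)+A_\vartheta\Gamma(q)A_\vartheta\big)_{mm}\ge0\quad\text{for all }m\text{ and all }\vartheta'\in[0,\bar\vartheta]. \tag{9}$$

*Proof.* Every row of $A_\vartheta$ has a nonzero off-diagonal entry. Otherwise, by (5), the same row of $W$ has none, and a coordinate vector lies in $\ker W$.

A lifting gives $Q_0/R\preceq A_\vartheta\preceq RQ_0$ with $Q_0$ diagonal. Thus $Q_0\succ0$ and $A_\vartheta\succ0$. By compactness of $\Theta$, these inequalities also exclude all $R$ close to $1$. Large $R$ are feasible with $\vartheta=0$, because $(A,I)$ lifts $A^{-1}$.

The function $\Phi(R)=\max_\vartheta\min_{\Gamma\in\mathcal P}\langle A_\vartheta,\Gamma(q)\rangle$ is continuous. By Lemma 1, it is nonnegative exactly at the feasible $R$. So $R_\star$ exists and $\Phi(R_\star)=0$.

Let $\vartheta$ be a maximizer and $\mathcal P_0$ its compact convex set of minimizers. Differentiating (5) gives
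$$\partial_{\vartheta_m}A_\vartheta=-e_me_m^\top-A_\vartheta e_me_m^\top A_\vartheta .$$
By Danskin's formula for the directional derivative of a minimum,
$$\max_{\vartheta'\in\Theta}\ \min_{\Gamma\in\mathcal P_0}\ \sum_m(\vartheta'_m-\vartheta_m)\langle\partial_{\vartheta_m}A_\vartheta,\Gamma(q)\rangle\le0 .$$
The expression is affine in each argument. The minimax theorem therefore gives one $\Gamma\in\mathcal P_0$ that works for all $\vartheta'$. Varying one coordinate at a time yields (9). ∎

### A.2 Proof of Theorem 1

Take $R=R_\star$, the pair $\vartheta,\Gamma$ from Lemma 3, and the finite sum $F$ from Lemma 1 for $Z=A_\vartheta$.

**Step 1: two polynomials.** The matrix Fejér–Riesz theorem [17] states that a matrix Laurent polynomial that is positive semidefinite on the circle equals $X_cX_c^*$ there, for some square matrix polynomial $X_c$. Place the real and imaginary parts of its coefficients side by side. This gives a real $M\times2M$ polynomial $X$ with $\Gamma(\omega)=X(\omega)X(1/\omega)^\top$.

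The left side of (8) is zero, so $p_l^\top X$ vanishes at $\omega_l$ and $\bar\omega_l$. These zeros cancel the poles of $F$. Hence $Y=-FX$ is also a real polynomial, and
$$Y(\omega)X(1/\omega)^\top=-F\Gamma,\qquad Y(\omega)Y(1/\omega)^\top=-F\Gamma F .$$
By the triangle inequality, the $(i,j)$ entries of these Laurent polynomials have poles of order at most $d_{ij}$ at $0$. Under $\omega\mapsto1/\omega$, the first is odd and the second is even. So these entries contain only powers $\omega^k$ with $|k|\le d_{ij}$. In particular, the diagonal of $F\Gamma$ is zero and that of $F\Gamma F$ is constant.

**Step 2: a chain of planes.** For $t\in\mathbb Z$, define finitely supported vectors $u_m^t,v_m^t\in\ell_2(\mathbb Z;\mathbb R^{2M})$. Their entries at position $t-k$ are row $m$ of the coefficient of $\omega^k$ in $X$ and $Y$, respectively. Their inner products are coefficients of $\Gamma$, $-F\Gamma$ and $-F\Gamma F$. With $\Pi_m^t=\operatorname{span}\{u_m^t,v_m^t\}$, Step 1 gives

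$$\Pi_i^t\perp\Pi_j^s\qquad\text{if }|t-s|>d_{ij}. \tag{10}$$

Evaluating the constant diagonals at $\omega=q$ gives
$$\langle u_m^t,v_m^t\rangle=0,\qquad\|u_m^t\|^2=\Gamma_{mm},\qquad\|v_m^t\|^2=-(A_\vartheta\Gamma(q)A_\vartheta)_{mm}.$$
Let $(z_m^t,g_m^t)$ be the pair with coordinates $(u_m^t,v_m^t)$ at angle $\vartheta_m$. By (9), every $\vartheta'\in[0,\bar\vartheta]$ satisfies
$$\psi_{\vartheta'}(z_m^t,g_m^t)=(\|u_m^t\|^2-\|v_m^t\|^2)\sin2(\vartheta'-\vartheta_m)\ge0 .$$
By (4), this means

$$\langle g_m^t,z_m^t\rangle\ge\mu\|z_m^t\|^2,\qquad\|g_m^t\|\le L\|z_m^t\|. \tag{11}$$

These norms and inner products do not depend on $t$. Since $\operatorname{tr}\Gamma=1$, (11) shows that some $z_m^t$ is nonzero.

At position $j$, the sum $\sum_{t\in\mathbb Z}q^t(v^t+A_\vartheta u^t)$ has finitely many terms and equals $q^j(Y(q)+A_\vartheta X(q))=0$. In the original coordinates, this says

$$b_m:=\sum_{t\ge0}q^t(g^t+\lambda Wz^t)_m=-\sum_{t<0}q^t(g^t+\lambda Wz^t)_m. \tag{12}$$

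The two expressions together show that $b_m$ has finite support.

**Step 3: the functions.** Fix a large $n>T$. Work in the finite coordinate space containing all $b_m$ and all $\Pi_m^t$ with $0\le t\le n$. If $z_m^0\ne0$, put
$$\alpha_m=\frac{\langle g_m^0,z_m^0\rangle}{\|z_m^0\|^2},\qquad K_m=\sum_{t=0}^n\frac{g_m^t(z_m^t)^\top-z_m^t(g_m^t)^\top}{\|z_m^0\|^2}.$$
Otherwise put $\alpha_m=\mu$ and $K_m=0$.

The matrix $K_m$ is skew-symmetric, and its summands act in mutually orthogonal planes. Thus $(\alpha_mI+K_m)z_m^t=g_m^t$ for $0\le t\le n$. By (11), $\alpha_m\ge\mu$ and $\alpha_m^2+\|K_m\|_2^2\le L^2$. Define
$$f_m(x,y)=\frac{\alpha_m}2\|x\|^2+x^\top K_my-\frac{\alpha_m}2\|y\|^2-\langle b_m,x-y\rangle .$$
Then $B_m(x,y)=(\alpha_mx+K_my-b_m,\ \alpha_my+K_mx-b_m)$ satisfies Assumptions 1 and 2. For a finite sum, take equal summands.

Let $\bar z_m=\sum_{t=0}^nq^tz_m^t$. By (12), the residual of the optimality equation at $(\bar z,\bar z)$ is $O(q^n)$. Strong monotonicity gives $\|z^*-(\bar z,\bar z)\|=O(q^n)$.

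**Step 4: what the devices can reach.** For $j\ge0$, let $V_m^j$ consist of the vectors orthogonal to every $\Pi_i^s$ with $s>j+d_{mi}$. These spaces increase with $j$ and have three properties.

- We have $b_m\in V_m^0$. Indeed, the second sum in (12) involves only $\Pi_l^t$ with $t\le-1$ and $d_{ml}\le1$, so (10) applies.
- We have $K_mV_m^j\subseteq\sum_{0\le t\le j}\Pi_m^t\subseteq V_m^j$, again by (10).
- We have $V_l^j\subseteq V_m^{j+1}$ whenever $d_{ml}\le1$.

The first two show that $B_m$ maps $V_m^j\times V_m^j$ into itself. So does the proximal oracle, because an injective affine map of a finite-dimensional space into itself is onto. By the third property, the memory of device $m$ after $j$ rounds lies in $V_m^j\times V_m^j$.

Both parts of its output are therefore orthogonal to $z_m^t$ for all $t>T$. It follows that
$$\frac{\|\hat z-(\bar z,\bar z)\|^2}{\|(\bar z,\bar z)\|^2}\ge\frac{\sum_{t=T+1}^nq^{2t}}{\sum_{t=0}^nq^{2t}} .$$
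The right side tends to $q^{2T+2}$. A sufficiently large $n$ proves the theorem. ∎

## Appendix B. Proofs of convergence theorems

A tilde denotes the difference from the value at the solution, as in $\tilde u=u-u^*$. We write $g^*=B(z^*)$.

**Lemma 4.** *Take an $R$-lifting of $Z\succ0$, and let $v^*=-Zu^*$. Under (6), there are vectors $e^n$ with $\|e^{-1}\|^2\le R|\langle u^*,v^*\rangle|$ and*
$$\langle\tilde u^n,\tilde v^n\rangle=q^2\|e^{n-1}\|^2-\|e^n\|^2,\qquad\|\tilde u^n\|+\|\tilde v^n\|\le C(\|e^n\|+\|e^{n-1}\|),$$
*where $C$ depends only on $P$. Under (7), every positive integer $T$ satisfies*
$$\int_0^Te^{t/R}\langle\tilde u(t),\tilde v(t)\rangle\,dt\le R|\langle u^*,v^*\rangle|. \tag{13}$$

*Proof.* The matrix $U=\Xi+i\sqrt{I-\Xi^2}$ is unitary, and $\operatorname{Re}U^k=\mathsf T_k(\Xi)$. Set $s^{-1}=0$ and $s^n=qUs^{n-1}+Pu^n$. Then (6) reads $-v^n=\operatorname{Re}P^\top(s^n+qUs^{n-1})$.

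The constant triple $u^*$, $v^*$, $s^*=(I-qU)^{-1}Pu^*$ satisfies the same two relations, because $\operatorname{Re}[(I+qU)(I-qU)^{-1}]=N^{-1}$. With $e^n=s^n-s^*$, we obtain
$$P\tilde u^n=e^n-qUe^{n-1},\qquad-\tilde v^n=\operatorname{Re}P^\top(e^n+qUe^{n-1}).$$
These give the identity and, since $P^\top P\succ0$, the norm bound. The same calculation for the constant triple gives $(1-q^2)\|s^*\|^2=-\langle u^*,v^*\rangle$. Since $1-q^2\ge1/R$, the bound on $e^{-1}=-s^*$ follows.

Under (7), the averages over $[n,n+1)$ satisfy (6), and $v(t)-v^n=-Q_0(u(t)-u^n)$. Deviations from the averages thus make a nonpositive contribution to the integral. With $c_0=\int_0^1e^{t/R}dt\le e^{1/R}$, the integral is at most
$$c_0\sum_{n<T}e^{n/R}\big(q^2\|e^{n-1}\|^2-\|e^n\|^2\big).$$
Since $q^2\le e^{-1/R}$, this telescopes to at most $\|e^{-1}\|^2$. ∎

### B.1 Proof of Theorem 2

For $c>0$, we have $v+cu=(\sin\vartheta+c\cos\vartheta)(z+\eta h)$, where
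$$\eta=\frac{\cos\vartheta-c\sin\vartheta}{\sin\vartheta+c\cos\vartheta}>-\tan\bar\vartheta .$$
Increments of $B_m$ satisfy $0\le\langle z,h\rangle\le\|z\|^2\cot\bar\vartheta$. So $z\mapsto v+cu$, with $g=B_m(z)$, is strongly monotone, and the local update is a valid proximal call.

By (4), $\langle\tilde u^n,\tilde v^n\rangle\ge0$. Lemma 4 then gives $\|e^n\|\le q_\star\|e^{n-1}\|$. Since $g^*=-\lambda Wz^*$, we have $\|e^{-1}\|\le C\|z^*\|$. Finally, $\tilde z^n=\mathsf c\tilde u^n+\mathsf s\tilde v^n$. ∎

### B.2 Proof of Theorem 3

**Lemma 5.** *Let $L\ge2\mu$.*

*(a) For $c\ge1$, replacing $(\mu,L)$ by $(\mu/2,cL)$ multiplies $R_\star$ by at most $10c$.*

*(b) Some $\vartheta$ satisfies $A_\vartheta\in\mathcal C_{10R_\star}\cap\mathcal C^\circ_{10R_\circ}$.*

*Proof.* Put $H=\mu I+\lambda W$ and $Y(E)=(H^{-1}+E)^{-1}$. The matrix $E=\mathsf t/\ell$ ranges over diagonal matrices with entries in $[0,1/(L-\mu)]$. By (5),

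$$\ell\,\mathsf cA_\vartheta\mathsf c=Y(E)-\ell^2E(I+\ell^2E^2)^{-1}. \tag{14}$$

Choose an optimal $E$. Since $L\ge2\mu$, we have $\ell^2E^2\preceq3I$, $\ell^2\ge\frac34L^2$ and $E\preceq(2/L)I\preceq I/\mu$. Positivity of (14) gives

$$\tfrac3{16}L^2E\preceq Y(E)\preceq H. \tag{15}$$

Lemma 2(i) gives $Y(E)\in\mathcal C_{R_\star}$. Inverting and subtracting $(1-s)E$ gives

$$H^{-1}+sE\in\mathcal C_{R_\star/\sqrt s}\qquad(0<s<1). \tag{16}$$

(a) Take $s=1/(25c^2)$, $J=I+\mu sE/2$ and $E'=sEJ^{-1}$. The entries of $E'$ are at most $1/(cL)$, so $E'$ is admissible for the new constants. For $H'=H-\mu I/2$, we have
$$I+E'H'=J^{-1}(I+sEH),\qquad H'=JH-\tfrac\mu2(I+sEH).$$
Consequently $(H'^{-1}+E')^{-1}=JY(sE)J-\frac\mu2J$.

The new matrix (14) is thus $J(Y(sE)-D)J$, where $D$ is diagonal and $0\preceq D\preceq\frac\mu2I+c^2L^2sE$. Now $Y(sE)\succeq Y(E)$ and $Y(sE)\succeq\frac\mu{1+s}I$. By (15),
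$$D\preceq\Big(\frac{1+s}2+\frac{16}{75}\Big)Y(sE)\preceq\frac34Y(sE).$$
Lemma 2 and (16) finish (a).

(b) Let $E^\circ$ be optimal for the complete graph, and put $E''=(E+E^\circ)/25$. This matrix is admissible. By (16) and Lemma 2, $Y(E'')\in\mathcal C_{5R_\star}\cap\mathcal C^\circ_{5R_\circ}$. By (15) for both graphs,
$$L^2E''^{1/2}(H^{-1}+E'')E''^{1/2}\preceq\big(\tfrac{32}{75}+\tfrac{16}{625}\big)I\preceq\tfrac12I .$$
Hence $L^2E''\preceq\frac12Y(E'')$. Apply Lemma 2(iii) to (14). ∎

We now analyze Algorithm 2. The quantities $\ell,h,\psi,\bar\vartheta$ refer to $(\mu',L')$. The slope $(4+p)L$ in line 2 lies in $[\mu',L']$, so

$$\psi_\vartheta(x,(4+p)Lx)\ge0\qquad\text{for all }x. \tag{17}$$

A solution of the homogeneous system in line 2 has $\langle u,v\rangle\ge0$ and $v=-(Q_0)_{mm}u$. It is therefore zero, and the step is well defined.

**Step 1: one local step.** Fix a device, and let $g^k$ be the average of $g(t)$ over local step $k$. Define
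$$Z_k=\mathbb E\|\tilde z^k\|^2,\qquad I_k=\mathbb E\langle\tilde g^k,\tilde z^k\rangle,\qquad J_k=\mathbb E\|\tilde g^k\|^2,$$
$$S_k=\mathbb E\big[4\|a^k-z_m^*\|^2+\|w^k-z_m^*\|^2\big],\qquad D_k=\mathbb E\big[4\|z^k-a^k\|^2+p\|z^k-w^k\|^2\big].$$
The estimator is conditionally unbiased, with variance at most $\frac14pL^2\|z-w\|^2$. Write $|\cdot|$ for the root mean square norm. The triangle inequality gives
$$|\hat G^k-G^k|\le\tfrac32L|z^k-a^k|+\sqrt pL|z^k-w^k|,$$
$$|\tilde g^k|\le L|\tilde z^k|+\tfrac{11}2L|z^k-a^k|+\tfrac32\sqrt pL|z^k-w^k| .$$
By Cauchy–Schwarz,

$$|\hat G^k-G^k|^2\le2L^2D_k,\qquad J_k\le11L^2(Z_k+D_k). \tag{18}$$

Lines 2 and 4 give $g^k-G^k=4L(a^{k+1}-a^k)+pL(z^k-w^k)$. Expanding squares and using line 5, we get
$$2\mathbb E\langle g^k-G^k,\tilde z^k\rangle=L(S_{k+1}-S_k+D_k)-\frac{|\hat G^k-G^k|^2}{4L}.$$
The sample for $G^k$ is drawn after $z^k$ is fixed. Strong monotonicity and (18) therefore imply

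$$2I_k\ge2\mu Z_k+L\big(S_{k+1}-S_k+\tfrac12D_k\big). \tag{19}$$

**Step 2: weighted sums.** Let $\rho=e^{\tau/R}$. Bold letters denote weighted sums, as in $\mathbf Z=\sum_{k<T/\tau}\rho^kZ_k$. We have
$$\sum_{k<T/\tau}\rho^k(S_{k+1}-S_k)\ge-S_0-(1-\rho^{-1})\mathbf S .$$
Also $1-\rho^{-1}\le1/(20\kappa)$, $S_k\le10Z_k+2D_k/p$ and $p\ge1/\kappa$. Summing (19) gives

$$2\mathbf I\ge\tfrac32\mu\mathbf Z+\tfrac25L\mathbf D-LS_0. \tag{20}$$

In particular, $L\mathbf D\le5\sqrt{\mathbf{JZ}}+\frac52LS_0$. Insert this into (18), and use $55L\sqrt{\mathbf{JZ}}\le\frac12\mathbf J+\frac12 55^2L^2\mathbf Z$. The result is

$$\mathbf J\le3047L^2\mathbf Z+55L^2S_0. \tag{21}$$

By (4), (20) and (21), the sum $\ell\sum_k\rho^k\mathbb E\psi_\vartheta(\tilde z^k,\tilde g^k)$ is at least $\frac\mu2\mathbf Z-LS_0$ for both $\vartheta=0$ and $\vartheta=\bar\vartheta$. The two nonnegative coefficients in (4) add up to $\cos(\bar\vartheta-2\vartheta)/\cos\bar\vartheta$. This lies in $[1,2]$, since $\bar\vartheta\le\pi/3$. Using $S_0=5\|z_m^*\|^2$, we obtain

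$$\ell\sum_k\rho^k\,\mathbb E\psi_{\vartheta_m}(\tilde z^k,\tilde g^k)\ge\tfrac\mu2\mathbf Z-10L\|z_m^*\|^2. \tag{22}$$

**Step 3: adding the network.** Local step $k$ has total weight $\varpi\rho^k$, where $\varpi=R(\rho-1)\le R$. By (17), replacing $(z(t),g(t))$ by its average over a local step cannot increase the weighted integral of $\psi_{\vartheta_m}$. Sum (22) over the devices and apply (13):
$$\varpi\Big(\frac\mu2\sum_m\mathbf Z_m-10L\|z^*\|^2\Big)\le2\ell R|\langle u^*,v^*\rangle|\le\ell R(\|z^*\|^2+\|h^*\|^2)\le61LR\mathcal D .$$
The last inequality uses $59L\le\ell\le60L$. Hence $\varpi\sum_m\mathbf Z_m\le142\kappa R\mathcal D$. The interval $[0,T)$ has total weight $R(e^{T/R}-1)$, so Jensen's inequality gives the error bound.

**Step 4: costs.** Since $\max\{1,\tau\}\le R$, an admissible $T=O(R\mathcal L)$ suffices. There are at most $40\kappa T/R$ local steps. Each costs $O(\min\{b,r\}+pr)=O(r/\kappa+\sqrt r\bar L/L)$ summand calls in expectation, and initialization costs $r$.

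Choice (a) is Lemma 5(a) with $c=60$. Choice (b) is the lifting of Appendix C.1 for $(\mu',L')$. ∎

### B.3 Proof of Theorem 4

We have $Z\in\mathcal C_{10R_\star}$ and $4\gamma I\preceq Z\preceq(4\gamma)^{-1}I$. Write
$$Z'=(1-\gamma^2)(Z^{-1}-\gamma I)^{-1}-\gamma I .$$
Lemma 2, with part (iii) used twice for $s=1/2$, shows that $Z'\succ0$ and $Z'\in\mathcal C_{20R_\star}$.

The map $\mathcal N$ is well defined by B.1. It is nonexpansive, because increments satisfy $\|a\|^2-\|b\|^2=4\langle u,v\rangle\ge0$, where $b$ denotes the increment of $\mathcal N$.

At the solution, $a^*=(I-Z)D^{1/2}u^*$ and $b^*=\mathcal N(a^*)=(I+Z)D^{1/2}u^*$. Hence $v'^*=-Z'u'^*$. Moreover,
$$4\langle\tilde u'(t),\tilde v'(t)\rangle=(1+\gamma)^2\|\tilde a(t)\|^2-(1-\gamma)^2\|\tilde b^k\|^2 .$$
Let $\rho=e^{\tau/R}\le1/(1-\gamma)$ and $\mathbf a=\sum_{k<T/\tau}\rho^k\|\tilde a^k\|^2$. Nonexpansiveness gives $\sum_{k<T/\tau}\rho^k\|\tilde b^k\|^2\le\|b^*\|^2+\rho\mathbf a$. Jensen's inequality and (13) now yield
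$$3\gamma\,\mathbf a\le\|b^*\|^2+\frac{4|\langle u'^*,v'^*\rangle|}{\rho-1}\le C\|z^*\|^2 .$$
The output error is a fixed linear function of the last pair $(\tilde a^k,\tilde b^{k+1})$. Its square is therefore at most $C'e^{-T/R}\|z^*\|^2$. The number of proximal calls is $T/\tau\le80R_\circ T/R$. ∎

## Appendix C. Proof of Theorem 5

### C.1 Part (a) and the gossip implementation

Give all devices the same angle, either $0$ or $\alpha/2$, where $\sin\alpha=1/\kappa$. Then $A_\vartheta$ is a positive multiple of $(I+aW)(I+bW)^{-1}$ with $a>b\ge0$. The first choice gives $a=\lambda/\mu$ and $b=0$. The second gives $a/b=\cot^2(\alpha/2)\le4\kappa^2$.

Put $\sigma=1+a\lambda_{\max}(W)$, and take an orthonormal eigenbasis of $W$. For each basis vector $x$ with eigenvalue $w$, let
$$\beta=\frac{(a-b)w}{\sigma-1-bw}\in[0,1].$$
Give $P$ the row $\sqrt{1-\beta}\,x^\top$, with diagonal entry $\sigma$ in $N$. If $w>0$, also give it the row $\sqrt\beta\,x^\top$, with entry $1+bw$. For any function $f$,

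$$P^\top f(N)P=f(\sigma)I-(a-b)W\,f[\sigma,I+bW], \tag{23}$$

where the brackets denote the divided difference.

For $f(t)=t^k$, this is a polynomial of degree at most $k$ in $W$. For $f(t)=1/t$, it is $\sigma^{-1}(I+aW)(I+bW)^{-1}$. After rescaling we obtain a lifting with
$$R^2=\frac{1+a\lambda_{\max}(W)}{1+b\lambda_{\min}^+(W)} .$$
This equals $1+\nu$ for the first choice and is at most $4\kappa^2\chi$ for the second.

For polynomial $f$, (23) also equals
$$\begin{pmatrix}I&I\end{pmatrix}f(\hat N)\begin{pmatrix}I\\0\end{pmatrix},\qquad\hat N=\begin{pmatrix}\sigma I&0\\-(a-b)W&I+bW\end{pmatrix}.$$
Let $\hat\Xi$ be the affine function of $\hat N$ that corresponds to $\Xi$. Starting from $y^0=y^{-1}=0$, run
$$y^{n+1}=q\big(2\hat\Xi y^n-qy^{n-1}+(u^n,0)\big).$$
The Chebyshev recurrence gives $\hat\Xi y^n-qy^{n-1}=\sum_{k=1}^nq^k\mathsf T_k(\hat\Xi)(u^{n-k},0)$. Thus $\zeta^n$ is a fixed multiple of the sum of the two blocks of this vector. Computing $\hat\Xi y^n$ takes one multiplication by $W$, as claimed in Theorem 3(b).

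Every lifting for $\mathcal G$ is a lifting for the complete graph, so $R_\circ\le R_\star$. On the complete graph, $(A_\vartheta^{-1},I)$ is a lifting, and the second angle gives $R_\circ\le2\kappa$.

Finally, if $F$ satisfies Lemma 1(b) for the complete graph, then $F(\omega^\Delta)$ satisfies it for $\mathcal G$. Hence $q_\star\le q_\circ^{1/\Delta}$. Since $R=\coth(\frac12\log\frac1q)$ and $\coth(x/\Delta)\le\Delta\coth x$, we get $R_\star\le\Delta R_\circ$. ∎

### C.2 Part (b)

Let $K=\min\{\ell/\mu,\sqrt{\lambda w_\infty/\mu}\}$. By a bounded number of applications of Lemma 5(a) with $c=1$, it suffices to treat $K\ge100$. Put $\beta=\mu/\ell\le1/K$ and $q_\star=e^{-\theta}$, and take optimal angles.

For Lipschitz $\phi$ and $x\in\mathbb R^M$, the kernel
$$\Gamma_{ij}=\tfrac12x_ix_j\big(\omega^{\phi_i-\phi_j}+\omega^{\phi_j-\phi_i}\big)$$
is positive semidefinite on the circle. Given $z\in\mathbb R^M$, set $g=-\lambda Wz$ and $x_i=e^{\theta\phi_i}u_i$. Lemma 1(c) yields

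$$\sum_ie^{2\theta\phi_i}\psi_{\vartheta_i}(z_i,g_i)\le0. \tag{24}$$

Let $\phi$ attain $s_{\mathcal G}$. Since its median is $0$, there is $\sigma\perp\mathbf 1$ with $|\sigma_i|\le1$ and $\sigma_i\phi_i=|\phi_i|$. Solve $Wy=\sigma$ with $y\perp\mathbf 1$, and put $z^\pm=\mathbf 1\mp\frac{\mu K}{2\lambda}y$. Then $|z_i^\pm-1|\le1/(2K)$ and $h^\pm=-\beta z^\pm\pm\frac12\beta K\sigma$. Therefore
$$|2z_i^\pm h_i^\pm\mp\beta K\sigma_i|\le3\beta,\qquad(z_i^\pm)^2-(h_i^\pm)^2\ge\tfrac12 .$$
Average (24) for $(z^+,\phi)$ and $(z^-,-\phi)$. With $t_i=2\theta|\phi_i|$, this gives
$$\sum_i\Big[\beta K\cos2\vartheta_i\sinh t_i+\big(\tfrac12\sin2\vartheta_i-3\beta\big)\cosh t_i\Big]\le0 .$$
Since $\kappa\ge100$, we have $\cos2\vartheta_i+\frac12\sin2\vartheta_i\ge\frac14$. Using $\beta K\le1$ and $\sinh t\le\cosh t\le1+\sinh t$, we obtain
$$(K/4-3)\sum_i\sinh t_i\le3M .$$
Thus $\theta\le7/(Ks_{\mathcal G})$. The inequality $R_\star=\coth(\theta/2)\ge2/\theta$ proves (b). ∎

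### C.3 Part (c)

We use Bourgain's theorem [18] in the form proved in [19]. Every $M$-point metric space has a random nonempty subset $S$ with
$$\mathbb E|d(i,S)-d(j,S)|\ge c\,d_{ij}/\log M\qquad\text{for all }i,j .$$
Averaging over pairs and subtracting an integer median gives $s_{\mathcal G}\ge c\bar d/(2\log M)$. The lower bound now follows from (b).

For the upper bound, let $Z^{[\theta]}$ have the diagonal of $Z$ and off-diagonal entries $-|Z_{ij}|\cosh(\theta d_{ij})$. A kernel in $\mathcal P$ satisfies $|\Gamma_{ij}|\le\sqrt{\Gamma_{ii}\Gamma_{jj}}$ on the circle. The extremal property of Chebyshev polynomials then gives
$$|\Gamma_{ij}(e^{-\theta})|\le\sqrt{\Gamma_{ii}\Gamma_{jj}}\cosh(\theta d_{ij}).$$
By Lemma 1, $Z^{[\theta]}\succeq0$ therefore implies $Z\in\mathcal C_{\coth(\theta/2)}$.

Normalize $\mu=1$, and choose a vertex $o$ with $\sum_id_{oi}\le M\bar d$. Put
$$\delta_i=d_{oi}+\bar d,\qquad\eta=\frac1{8\bar d},\qquad t_i=\frac1{\eta\delta_i},\qquad t=\sum_it_i,\qquad\theta=\frac\eta\kappa .$$
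Let $Z$ be the matrix (14) with $E_{ii}=\eta\delta_i/\kappa^2$, which is admissible for large $\kappa$.

As $\lambda\to\infty$, we have $H^{-1}\to\mathbf 1\mathbf 1^\top/M$. By the Sherman–Morrison formula,
$$Y(E)\to\kappa^2\operatorname{diag}(t_i)-\Big[\frac{\kappa^4t_it_j}{M+\kappa^2t}\Big]_{ij}.$$
As $\kappa\to\infty$, the corresponding limit of $Z^{[\theta]}$ equals $\kappa^2\Lambda+Q+o(1)$, where
$$\Lambda=\operatorname{diag}(t_i)-\Big[\frac{t_it_j}t\Big]_{ij},\qquad Q=\Big[\frac{t_it_j}t\Big(\frac Mt-\frac{\eta^2d_{ij}^2}2\Big)\Big]_{ij}-\operatorname{diag}(\eta\delta_i).$$
The matrix $\Lambda$ is positive semidefinite, with kernel spanned by $\mathbf 1$. Since $d_{ij}^2\le2\delta_i^2+2\delta_j^2$,
$$\mathbf 1^\top Q\mathbf 1\ge M-3\eta\sum_i\delta_i\ge M/4 .$$
Hence $Z^{[\theta]}\succ0$ when $\kappa$, and then $\lambda$, are large enough. It follows that $R_\star\le\coth(\theta/2)\le1+16\kappa\bar d$. ∎
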